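# Sharp efficiency limits for the marginal promotion time cure model under individual censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Using the dependence within clusters can improve estimation from clustered survival data. In this paper, we determine the limit of this improvement in the marginal promotion time cure model of Xiao, Peng, Bandyopadhyay and Niu, where each censoring time is assumed independent only of its own failure time. We consider inference that is valid throughout this model, and evaluate it when subjects are in fact censored independently of one another with a positive hazard. Whatever the dependence and the cluster sizes, log hazard ratios cannot be estimated from $N$ subjects at a rate faster than $\sqrt{N\log N}$. For fixed cluster size we give an explicit constant, together with a $\sqrt N$ bound for cure probabilities. Both bounds are sharp. For every design with finitely many covariate values in fixed within-cluster proportions, and every regression parameter, we construct a cluster size, a dependence structure and an estimator that attain the first bound exactly and the second arbitrarily closely. In contrast, the sandwich variances from generalized estimating equations and quadratic inference functions are at least of order $1/N$ under every dependence structure.

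## 1 Introduction

Failure times often come in clusters, and some subjects never fail. In a dental study, for example, the teeth of one patient have dependent lifetimes, and most are never lost. A marginal promotion time cure (PTC) model describes each tooth by a proportional hazards model with a bounded cumulative hazard (Yakovlev and Tsodikov, 1996) and leaves the dependence unspecified.

Efficiency in marginal hazards models has mostly been studied within chosen families of estimating equations. Wei et al. (1989) and Lee et al. (1992) used working independence. Cai and Prentice (1995) introduced weights that reflect the correlation, and Niu and Peng (2015) used generalized estimating equations (GEE). Gray and Li (2002) computed optimal piecewise constant weights, and found small gains in their examples except under extreme dependence.

For the PTC model, Portier et al. (2017) established efficiency with independent subjects. Xiao et al. (2025) treated clustered data by GEE and by the quadratic inference functions (QIF) of Qu et al. (2000). Their optimality theorem compares the QIF with other linear combinations of the same estimating functions. Their simulations show larger gains with stronger dependence and lighter censoring. These results leave open how much an arbitrary method could gain under the most favorable dependence. We know of no earlier bound of this kind for the marginal PTC or Cox model.

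In this paper, we answer the question when subjects are censored individually, as in those simulations. With independent subjects, the information about the hazard at time $t$ is proportional to the censoring survival function $G(t)$. We show that dependence can at best replace $G$ by the odds $G/(1-G)$. A positive censoring hazard makes the integral of the odds diverge logarithmically at zero. The variance of a log hazard ratio can therefore fall by a factor of order $\log N$, and by no more. The variance of a cure probability can fall only by a constant factor.

Several ingredients are borrowed. The separation of complete-data variance from censoring variance is familiar from Robins and Rotnitzky (1992). Representing an observed law by independent latent times goes back to Tsiatis (1975). Woodroofe (1972) obtained a $\sqrt{N\log N}$ rate from divergent information in a location problem. Our estimator uses weighted Nelson–Aalen integrals, as in Andersen (1983), and our example uses the notion of complete mixability of Wang and Wang (2011).

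Section 2 gives the model, the bounds and a procedure that attains them. Section 3 evaluates the constants for the simulation design of Xiao et al. (2025), and Section 4 discusses the assumptions. All proofs are in the appendices.

## 2 Marginal PTC model and efficiency bounds

### 2.1 Marginal PTC model

Consider $K$ independent and identically distributed clusters of size $n$, and put $N=Kn$. Subject $j$ of cluster $i$ has a bounded covariate vector $X_{ij}$, a finite censoring time $C_{ij}$ and a failure time $\tilde T_{ij}\in(0,\tau]\cup\{\infty\}$. Here $\tau$ is known and $\infty$ means cure. We observe $X_{ij}$, $T_{ij}=\min(\tilde T_{ij},C_{ij})$ and $\delta_{ij}=I(\tilde T_{ij}\le C_{ij})$. The PTC model is
$$S(t\mid x)=\exp\{-\mu(x)F(t)\},\qquad \mu(x)=\exp(\beta_0+b^Tx),\tag{1}$$
where $F$ is a distribution function on $[0,\tau]$ with density $f$. The hazard is $\lambda(t\mid x)=\mu(x)f(t)$, and the cure probability is $\exp\{-\mu(x)\}$. Write $\beta=(\beta_0,b^T)^T$. Let $X$ be the covariate of a randomly chosen cluster member, and assume that its covariance matrix is nonsingular.

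Fix the covariate distribution and a large constant $B$. Let $\mathcal M$ consist of all cluster laws under which, given the covariates of the cluster, each subject satisfies the following conditions.

- **M1.** $\tilde T_{ij}$ follows (1), with $1/B\le\lambda\le B$ on $[0,\tau]$.
- **M2.** $C_{ij}$ is independent of $\tilde T_{ij}$ and has hazard at most $B$ on $[0,\tau]$.

This is a submodel of that of Xiao et al. (2025), and their estimating functions are unbiased throughout it. We require procedures to be valid on $\mathcal M$. We evaluate them at laws $P\in\mathcal M$ with *individual censoring*, defined by two further conditions.

- **I1.** The $C_{ij}$ are independent and identically distributed, with survival function $G$ and hazard $\gamma$. They are independent of all failure times and covariates.
- **I2.** $f$ and $\gamma$ are continuous and positive on $[0,\tau]$, and M1 holds with a constant smaller than $B$.

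Neither condition restricts the dependence among failure times.

We write $D_{ij}(t)=\delta_{ij}I(T_{ij}\le t)$, $R_{ij}(t)=I(T_{ij}\ge t)$ and $dM_{ij}=dD_{ij}-R_{ij}\lambda\,dt$. Their uncensored versions carry tildes, so that $dM_{ij}=I(C_{ij}\ge t)\,d\tilde M_{ij}$. Subscripts are dropped where possible, and integrals run over $(0,\tau]$ unless indicated.

### 2.2 A bound for the GEE and QIF methods

Consider a cluster contribution
$$U=\sum_{j=1}^n\int w_j(t)\,dM_j(t),\tag{2}$$
with bounded vector weights that may depend on all covariates of the cluster. The GEE, the limiting QIF equation and the whole class in Theorem 2(d) of Xiao et al. (2025) have this form, with weights constant in time. Their sandwich formulas treat $F$ as known. Put $\tilde X=(1,X^T)^T$ and
$$\pi_1(x)=\int G\lambda S\,dt,\qquad \pi_2(x)=\int G(1-G)\lambda S\,dt .$$

**Theorem 1.** *Under individual censoring,*

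*(a) $\operatorname{var}(U)\succeq E\sum_j\int w_jw_j^T\,G(1-G)\lambda S\,dt$;*

*(b) if the weights are constant in time and the mean derivative of $U$ in $\beta$ is nonsingular, the sandwich covariance $\Sigma_U$ for $\sqrt K(\hat\beta-\beta)$ satisfies*
$$n\Sigma_U\succeq\big[E\{\tilde X\tilde X^T\pi_1(X)^2/\pi_2(X)\}\big]^{-1}.$$

Appendix A contains the proof. Part (b) holds for every dependence structure, cluster size and choice of basis matrices. By part (a), every nonzero influence function of the form (2) has positive variance. Fixed time-dependent weights therefore cannot improve on the $\sqrt N$ rate either.

### 2.3 Bounds for all methods

Our first general bound is nonasymptotic. It allows arbitrary dependence among all $N$ failure times, so it covers unequal clusters and even a single cluster.

**Theorem 2.** *Fix covariates $x_1,\ldots,x_N$. Let the failure times have any joint law with margins (1), and assume I1 and I2. Choose $\kappa\ge1$ with $\lambda(t\mid x_j)\le\kappa\gamma(t)$ for all $j$ and $t\le\tau$. For another slope $b'$, put $\epsilon=\max_{j,l}(b'-b)^T(x_j-x_l)$, and suppose $0<\kappa\epsilon\le1/2$.*

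*(a) There is a joint law with margins (1), slope $b'$ and the same $F$ and $G$, under which each censoring time is independent of its own failure time, such that the two observed-data laws satisfy*
$$\mathrm{KL}(P,P')\le 2\kappa N\epsilon^2\Big\{2+\log\frac1{\kappa\epsilon}\Big\}.\tag{3}$$
*Clusters that are independent under $P$ remain independent under $P'$.*

*(b) With $\rho=\|b'-b\|/2$, every estimator satisfies*
$$P(\|\hat b-b\|\ge\rho)+P'(\|\hat b-b'\|\ge\rho)\ge1-\{\mathrm{KL}(P,P')/2\}^{1/2}.$$

Appendix B contains the proof. For $\epsilon=a/\sqrt{N\log N}$, the right side of (3) tends to $\kappa a^2$. No rate faster than $\sqrt{N\log N}$ is therefore possible, even when $F$ and $G$ are known.

To obtain the constants, fix $n$ and $\alpha\in(0,1/2)$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Call a lower confidence bound $\underline\theta$ for a parameter $\theta$ *honest* if
$$\limsup_{K\to\infty}\ \sup_{P'\in\mathcal M}P'\{\underline\theta>\theta(P')\}\le\alpha .$$
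Define
$$\bar x=\frac{E\{\mu(X)X\}}{E\mu(X)},\qquad \Sigma=E\{\mu(X)(X-\bar x)(X-\bar x)^T\},\qquad m(t)=E\{\mu(X)S(t\mid X)\},$$
and, for a nonzero vector $c$,
$$J=\frac{f(0)}{2\gamma(0)}\Sigma,\qquad \sigma_c^2=c^TJ^{-1}c,\qquad \sigma_0^2=\int\frac{1-G(t)}{G(t)\,m(t)}\,dF(t).$$
These quantities involve neither the dependence nor the cluster size.

**Theorem 3.** *Let $P$ have individual censoring, and let $s>0$.*

*(a) Every honest bound for $\theta=c^Tb$ satisfies*
$$\limsup_{K\to\infty}P\Big(\theta-\underline\theta<\frac{s\sigma_c}{\sqrt{N\log N}}\Big)\le\Phi(s-z_\alpha).$$

*(b) For any $x$, every honest bound for $\theta=\beta_0+b^Tx$ satisfies*
$$\limsup_{K\to\infty}P\Big(\theta-\underline\theta<\frac{s\sigma_0}{\sqrt N}\Big)\le\Phi(s-z_\alpha).$$

Appendix C contains the proof. In particular, suppose an estimator is asymptotically normal at $P$, with a consistent standard error and an honest Wald bound. Its asymptotic variance is then at least $\sigma_c^2/(N\log N)$ in case (a), and at least $\sigma_0^2/N$ in case (b).

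### 2.4 An estimation procedure that attains the bounds

Suppose now that the covariate takes the values $x_1,\ldots,x_d$, and that every cluster has exactly $np_g>0$ members with value $x_g$. These members form group $g$. Let $\ell=\log K$, let $t_K$ be the integer power of $2$ in $[K^{-1/2},2K^{-1/2})$, and put
$$\omega(t)=I(t_K<t\le\tau)/t .$$

**Step 1.** Compute $\hat A_g=\int\omega\,d\bar D_g/\bar R_g$, where $\bar D_g$ and $\bar R_g$ are averages over all subjects in group $g$.

**Step 2.** Regress $\log\hat A_g$ on $(1,x_g)$ by least squares with weights $p_g\hat A_g$. Call the slope $\hat b$, and write $c^T\hat b=\sum_g\hat a_g\log\hat A_g$ with the least squares coefficients $\hat a_g$.

**Step 3.** Let $Z_{ig}$ be the average of $\delta_{ij}\omega(T_{ij})$ over group $g$ in cluster $i$. Let $\hat s_c^2$ be $\ell^{-3/2}$ plus the sample variance of $\sum_g\hat a_gZ_{ig}/\hat A_g$ over clusters. The bound for $c^Tb$ is $c^T\hat b-z_\alpha\hat s_c/\sqrt K$.

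**Step 4.** For a cure probability, shift the covariates so that the value of interest is $x=0$. Let $D_i$ and $V_i$ be the cluster averages of $D_{ij}$ and $\mu(X_{ij})R_{ij}$, with overall averages $\bar D$ and $\bar V$. With $b=\hat b$, solve $\int d\bar D/\bar V=1$ for $\hat\beta_0$. Write $\hat V_i$ and $\hat V$ for $V_i$ and $\bar V$ at $\hat\beta$, and put
$$\hat\phi_i=\int\frac{dD_i-\hat V_i\,d\bar D/\hat V}{\hat V},\qquad \hat s_0^2=\ell^{-3/2}+\frac1K\sum_i\hat\phi_i^2 .$$
The bound for $\beta_0$ is $\hat\beta_0-(z_\alpha\hat s_0+\ell^{1/4}\sum_e\hat s_e)/\sqrt K$, where $e$ runs over the coordinate vectors.

A bound that is undefined is set to $-\infty$. The procedure uses no knowledge of $F$, $G$ or the dependence.

**Theorem 4.** *For the design of this subsection, the following statements hold.*

*(a) The bounds in Steps 3 and 4 are honest.*

*(b) Fix any $\beta$, $f$ and $\gamma$ allowed by M2 and I2. There is an integer $n_0$ such that, for each multiple $n$ of $n_0$, some law $P^*$ with these margins and individual censoring satisfies*
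$$\sqrt{N\log N}\,(\hat b-b)\to N(0,J^{-1})\quad\text{in distribution as }K\to\infty .$$
*Under $P^*$, Step 3 attains equality in Theorem 3(a) for every $c$ and $s$.*

*(c) Under the same law, $\sqrt N(\hat\beta_0-\beta_0)\to N(0,\sigma_{0,n}^2)$ in distribution, where $\sigma_0^2\le\sigma_{0,n}^2\le\sigma_0^2+C_0/n$ and $C_0$ does not depend on $n$. Step 4 attains equality in Theorem 3(b) with $\sigma_{0,n}$ in place of $\sigma_0$.*

*(d) If $b=0$, the conclusions of (b) also hold whenever all members of a cluster share one failure time. This includes treated–control pairs.*

Appendix D contains the proof. The law $P^*$ does not depend on $K$. Under it, early failures occur in batches that are balanced across the groups, so that only censoring contributes to the leading error of $\hat b$. By Theorem 1, every slope estimator with a nonzero influence function of the form (2) has asymptotic efficiency zero relative to $\hat b$ under $P^*$.

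## 3 The bounds in a simulation design

Xiao et al. (2025) take $\tau=1.5$, $f(t)=2e^{-2t}/(1-e^{-3})$ and $G(t)=1-t/3$. Theorems 1–3 apply to all of their correlation structures.

For these margins, $\pi_1(x)/\pi_2(x)=3/E(T\mid\delta=1,X=x)$. In Theorem 1(b), this ratio multiplies the information that an independent subject would supply if $F$ were known. It tends to about $8.05$ as $\mu(x)\to0$. It increases with $\mu(x)$, because an observed failure time has density proportional to $Gfe^{-\mu F}$. The ceiling is thus higher at lower cure rates, which agrees in direction with their simulations.

For the slopes, $J=3\Sigma/(1-e^{-3})\approx3.16\,\Sigma$. For cure probabilities, independent subjects with known slopes give the variance $\int dF/(Gm)$. As $\mu\to0$, the ratio of $\sigma_0^2$ to this variance tends to $1-(\int dF/G)^{-1}\approx0.16$. With rare failures, no dependence structure or cluster size can bring the variance below about 16% of that benchmark.

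## 4 Conclusions and discussions

Under individual censoring, the most favorable dependence improves the variance of log hazard ratio estimates by exactly a logarithmic factor, and that of cure probability estimates by a constant factor. Estimating functions with fixed weights cannot achieve the logarithmic gain.

The lower bounds depend on requiring validity under M2, the censoring assumption stated by Xiao et al. (2025). Suppose instead that the model required the whole censoring vector to be independent of the failure time vector, with $P(\min_jC_j>\tau)$ bounded below. For treated–control pairs, observing no pair with discordant cure statuses would then bound $|b|$ by $O(1/K)$ with high confidence. Thus the stronger assumption permits a polynomially faster rate in the example of Theorem 4(d). Our theorems also do not cover a censoring time shared by the whole cluster.

Sharpness is proved for covariates with finitely many values, and the attaining laws are extreme. We do not claim that $\hat b$ improves on the QIF under ordinary dependence or at moderate sample sizes. It can be paired with a conventional method, since the larger of two honest bounds is honest at the sum of their error levels. The smallest possible $n_0$ for $b\ne0$ remains open.

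## Appendix A. Proof of Theorem 1

Given all failure times and covariates, the terms of (2) are independent, with means $\int w_jG\,d\tilde M_j$. Given the covariates, a term and its conditional mean have second moments $\int w_jw_j^TG\lambda S\,dt$ and $\int w_jw_j^TG^2\lambda S\,dt$. Hence
$$\operatorname{var}(U)=E\sum_j\int w_jw_j^TG(1-G)\lambda S\,dt+\operatorname{var}\Big(\sum_j\int w_jG\,d\tilde M_j\Big),\tag{4}$$
which proves (a).

For constant weights, the first term is $\Omega=E\sum_jw_jw_j^T\pi_2(X_j)$. The mean derivative of $-U$ is $A=E\sum_jw_j\tilde X_j^T\pi_1(X_j)$. The matrix Cauchy–Schwarz inequality gives
$$\Sigma_U^{-1}\preceq A^T\Omega^{-1}A\preceq nE\{\tilde X\tilde X^T\pi_1^2/\pi_2\}.$$
This proves (b). ∎

## Appendix B. Proof of Theorem 2

We alter the law of each censoring time given its failure time, and leave the joint law of the failure times untouched.

Fix one subject and its covariate. Put $\Gamma=-\log G$ and $\psi(z)=z-\log(1+z)$. For a bounded function $h$, define
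$$H(t)=\int_0^t\lambda h,\qquad \tilde h=\frac{-h}{e^{\Gamma+H}-1},\qquad u(t)=h(t)I(t\le C)+\tilde h(t)I(t>C),$$
$$\log L=\int u\,d\tilde M-\int\psi(u)\,d\tilde D.\tag{5}$$

**Lemma 1.** *Suppose $H\ge-\Gamma/2$ and $h,\tilde h\ge-1/2$ on $(0,\tau]$. Then*

*(i) under $L\,dP$, the pair $(T,\delta)$ has the law generated by a failure time with hazard $\lambda(1+h)$ and an independent censoring time with survival function $G$;*

*(ii) $E(L\mid\tilde T)=1$;*

*(iii) $-E\log L=\int\{G\psi(h)+(1-G)\psi(\tilde h)\}\lambda S\,dt$.*

*Proof.* Given $C>0$, the function $u$ is bounded, and $L$ is the likelihood ratio of the hazard $\lambda(1+u)$ to $\lambda$. Under $dQ=L\,dP$, therefore, $C$ keeps its law and $\tilde T$ has hazard $\lambda(1+h)$ until time $C$. This proves (i).

Put $S_h=Se^{-H}$ and $r=S-S_hG$. Then $\tilde hr=-hS_hG$, so
$$r'=-\lambda(1+\tilde h)r+\gamma S_hG,\qquad r(0)=0 .$$
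Solve this equation from a starting point $t_0>0$ and let $t_0\downarrow0$. Since $1+\tilde h>0$, the initial term vanishes, and
$$r(t)=\int_0^t(\gamma S_hG)(y)\exp\Big\{-\int_y^t\lambda(1+\tilde h)\Big\}dy=Q(C\le t<\tilde T).$$
Thus $Q(\tilde T>t)=S_hG+r=S$ on $[0,\tau]$. The law of $\tilde T$, including its atom at infinity, is unchanged, which is (ii).

Part (iii) follows by taking expectations in (5). The integrals converge because $(1-G)|\tilde h|\le2|h|$ and $\psi(z)\le|z|$ for $z\ge-1/2$. ∎

Now apply the lemma to every subject. Given all failure times and covariates, the factors $L_j$ are independent with mean one. Hence $\prod_jL_j$ is a probability density relative to $P$, whatever the dependence. Under this density the covariates keep their law, independent clusters stay independent, and subject $j$ has conditional law $L_j\,dP$ given the covariates.

Keep the observed pairs $(T_j,\delta_j)$ produced by this law. For each subject, draw new latent times from their conditional law given $(T_j,\delta_j)$ in the independent-censoring model of part (i). The resulting law $P'$ has marginal hazards $\lambda(1+h_j)$. Each censoring time has survival function $G$ and is independent of its own failure time. Its observed data have the same law as under $\prod_jL_j\,dP$, so
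$$\mathrm{KL}(P,P')\le-\sum_jE\log L_j .\tag{6}$$

**Proof of Theorem 2.** Put $\Delta=b'-b$ and $1+h_j=\exp(\Delta^Tx_j-\max_l\Delta^Tx_l)$. The new hazards follow (1) with slope $b'$ and the same $F$. We have $-1/2\le-\epsilon\le h_j\le0$ and $H\ge-\kappa\epsilon\Gamma\ge-\Gamma/2$. Therefore $0\le\tilde h_j\le2\epsilon/\Gamma$, and Lemma 1 applies.

Write $\Lambda=-\log S$, so that $\Lambda\le\kappa\Gamma$. We have $\psi(h_j)\le\epsilon^2$. Since $\psi(z)\le\min(z,z^2/2)$ for $z\ge0$ and $1-G\le\Gamma$,
$$(1-G)\psi(\tilde h_j)\le2\epsilon\min(1,\kappa\epsilon/\Lambda).$$
Substituting $y=\Lambda(t)$ in Lemma 1(iii) gives
$$-E\log L_j\le\epsilon^2+2\epsilon\int_0^\infty e^{-y}\min(1,\kappa\epsilon/y)\,dy\le\epsilon^2+2\kappa\epsilon^2\Big\{1+e^{-1}+\log\frac1{\kappa\epsilon}\Big\}.$$
With (6) and $\kappa\ge1$, this proves (a). Part (b) follows from Pinsker's inequality, because the events $\|\hat b-b\|<\rho$ and $\|\hat b-b'\|<\rho$ are disjoint. ∎

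## Appendix C. Proof of Theorem 3

**Part (a).** Put
$$\Delta=-\frac{sJ^{-1}c}{\sigma_c\sqrt{N\log N}},\qquad \epsilon=\sup_x|\Delta^T(x-\bar x)|,\qquad t_0=N^{-1/2},$$
where the supremum is over the covariate support. Choose
$$1+h(t,x)=\exp\{\Delta^T(x-\bar x)-\epsilon I(t\le t_0)\}.$$
The hazard $\lambda(1+h)$ has the form (1) with slope $b+\Delta$. Uniformly in $t$ and $x$, we have $h=O(\epsilon)$ and $H=O(\epsilon)\Gamma$. Hence
$$\tilde h=-h\,\frac{G}{1-G}\,\{1+O(\epsilon)\}.\tag{7}$$

For $t\le t_0$ we have $h\le0$, so $\tilde h\ge0$. For $t>t_0$ we have $\tilde h=O(\epsilon/t_0)=o(1)$, because $1-G(t)\asymp t$. For large $K$, Appendix B thus provides a law $P'\in\mathcal M$ with
$$\theta(P')=\theta-s\sigma_c/\sqrt{N\log N}.$$

We next find the limit of $\log\mathcal L$ under $P$, where $\mathcal L=\prod_{i,j}L_{ij}$. By (7), $E|u(t)|=O(\epsilon)$. The part of (5) over $(0,t_0]$ therefore has mean absolute value $O(\epsilon t_0)=o(1/N)$ and can be discarded. What remains is $W-W'$, where
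$$W=\int_{t_0}^\tau u\,d\tilde M,\qquad W'=\int_{t_0}^\tau\psi(u)\,d\tilde D .$$
Both are uniformly $o(1)$, and $EW=0$. For a randomly chosen cluster member, (7) gives $EW'\sim EW^2/2$ and
$$EW^2=E\int_{t_0}^\tau\{Gh^2+(1-G)\tilde h^2\}\lambda S\,dt\ \sim\ E\int_{t_0}^\tau h^2\frac{G}{1-G}\lambda S\,dt.\tag{8}$$
As $t\to0$, $G\lambda S/(1-G)\sim\mu f(0)/\{\gamma(0)t\}$. Since $\log(1/t_0)=\frac12\log N$, we obtain
$$N\,EW^2\sim N(\log N)\Delta^TJ\Delta=s^2 .$$

Given the failure times and covariates, the $W_{ij}$ are independent. By (7), their conditional means are
$$\int_{t_0}^\tau\{Gh+(1-G)\tilde h\}\,d\tilde M=O(\epsilon^2).$$
The within-cluster covariances thus total $O(Kn^2\epsilon^4)=o(1)$. Lindeberg's theorem, applied to cluster sums, gives $\sum W_{ij}\to N(0,s^2)$ in distribution. The cluster sums of $W'$ are nonnegative and uniformly $o(1)$, so Chebyshev's inequality gives $\sum W'_{ij}\to s^2/2$ in probability. Hence $\log\mathcal L\to N(-s^2/2,s^2)$.

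For the event $\mathcal E=\{\underline\theta>\theta(P')\}$ and any $a>0$,
$$P(\mathcal E)\le aP'(\mathcal E)+E(1-a\mathcal L)_+ .$$
Take $a=\exp(sz_\alpha-s^2/2)$. The last expectation tends to $\Phi(s-z_\alpha)-a\alpha$, and honesty gives $\limsup P'(\mathcal E)\le\alpha$. This proves (a).

**Part (b).** Take $t_0=0$, $\epsilon=N^{-1/2}$ and
$$h(t)=-\frac{s}{\sigma_0\sqrt N}\,\frac{1-G(t)}{G(t)m(t)} .$$
Then (7) holds, and both $h$ and $\tilde h$ are $O(\epsilon)$. The slope is unchanged. The intercept changes by
$$\log\Big(1+\int h\,dF\Big)\le-s\sigma_0/\sqrt N .$$
The right side of (8) equals $s^2/N$, and the rest of the argument is the same. ∎

## Appendix D. Proof of Theorem 4

### D.1 Honesty

It suffices to work along an arbitrary sequence of laws in $\mathcal M$. Label the members of each cluster so that each position has a fixed covariate.

**Slopes.** Put $y_g=E\bar R_g$, $\mu_g=\mu(x_g)$, $A=\int\omega\,dF$ and $A_g=\mu_gA$. By M1 and M2,
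$$y_g\ge e^{-2B\tau},\qquad 1-y_g(t)\le2Bt,\qquad E\,d\bar D_g=y_g\mu_g\,dF,\qquad A_g\asymp\ell .$$
Write
$$\hat A_g=\bar Z_g+\int\omega(y_g^{-1}-1)\,d\bar D_g+\int\omega(\bar R_g^{-1}-y_g^{-1})\,d\bar D_g .$$
The first two terms have total mean $A_g$. The second is an average of $K$ independent, uniformly bounded variables. With probability tending to one, the third is at most a constant times $\int\omega|\bar R_g-y_g|\,d\bar D_g$ in absolute value.

To bound the mean of this integral, consider one cluster's contribution to $d\bar D_g$. That cluster contributes at most $1/K$ to $|\bar R_g-y_g|$. The contribution of the other clusters is independent of it and has second moment at most $2Bt/K$. The mean is therefore at most
$$B\int\omega(t)\{K^{-1}+(2Bt/K)^{1/2}\}\,dt=O(K^{-1/2}).$$
Consequently,
$$\hat A_g-A_g=\bar Z_g-EZ_{1g}+O_p(K^{-1/2}).\tag{9}$$

We have $0\le Z_{ig}\le K^{1/2}$ and $EZ_{ig}^2\le BK^{1/2}$. Thus $\hat A_g/A_g-1=O_p(K^{-1/4}/\ell)$. The coefficients $\hat a_g$ are smooth functions of the ratios of the $\hat A_g$, and the true ratios lie in $[B^{-2},B^2]$. Hence
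$$\hat a_g-a_g=O_p(K^{-1/4}/\ell),\qquad a_g=p_g\mu_g\,c^T\Sigma^{-1}(x_g-\bar x).$$
Also $\sum\hat a_g=0$ and $\sum\hat a_gx_g=c$, so $\sum\hat a_g\log A_g=c^Tb$. Expanding the logarithm and using (9),
$$c^T(\hat b-b)=\bar\zeta-E\zeta_1+O_p(K^{-1/2}/\ell),\qquad \zeta_i=\sum_ga_gZ_{ig}/A_g.\tag{10}$$

Let $s_c^2=\operatorname{var}(\zeta_1)+\ell^{-3/2}$. The remainder in (10) is $o_p(s_c/\sqrt K)$, and
$$\sup|\zeta_i|/(\sqrt Ks_c)=O(\ell^{-1/4}).\tag{11}$$
Along any subsequence where $\operatorname{var}(\zeta_1)/s_c^2\to\varrho\in[0,1]$, Lindeberg's theorem gives
$$\sqrt K\,c^T(\hat b-b)/s_c\to N(0,\varrho).\tag{12}$$

By (11) and Chebyshev's inequality, the sample variance of the $\zeta_i$ is $\operatorname{var}(\zeta_1)+o_p(s_c^2)$. Replacing $a_g/A_g$ by its estimate changes the sample standard deviation by $O_p(K^{-1/4}\ell^{-2})\,O_p(K^{1/4})=o_p(s_c)$. Thus $\hat s_c/s_c\to1$ in probability. Since $z_\alpha>0$, (12) proves honesty for Step 3.

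**Intercept.** Let $\tilde\beta_0$ be the estimator in Step 4 computed with the true $b$. Then
$$|\hat\beta_0-\tilde\beta_0|\le\max_g\|x_g\|\,\|\hat b-b\|=O_p\Big(\sum_e\hat s_e/\sqrt K\Big).\tag{13}$$
Put $v=EV_i$, which is bounded away from zero, and $dM_i=dD_i-V_i\,dF$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied at each position, shows that $\bar V-v$ and $\bar D-E\bar D$ are uniformly $O_p(K^{-1/2})$. Therefore
$$e^{\tilde\beta_0-\beta_0}-1=\int\frac{d\bar M}{\bar V}=\int\frac{d\bar M}{v}-\int\frac{\bar V-v}{v^2}\,d\bar M+O_p(K^{-1}).$$
The last integral is a V-statistic whose kernel is bounded and centered in each argument, so it is $O_p(K^{-1})$. Hence
$$\tilde\beta_0-\beta_0=\bar\phi+O_p(K^{-1}),\qquad \phi_i=\int dM_i/v,\tag{14}$$
and the $\phi_i$ are bounded and centered.

We have $\hat\beta-\beta=O_p(K^{-1/4})$, and the functions $V_i/v^2$ have uniformly bounded variation. Integration by parts then gives $\max_i|\hat\phi_i-\phi_i|=O_p(K^{-1/4})$. Thus $\hat s_0^2/\{\operatorname{var}(\phi_1)+\ell^{-3/2}\}\to1$ in probability.

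The argument for (12) now shows that $\tilde\beta_0-z_\alpha\hat s_0/\sqrt K$ exceeds $\beta_0$ with limiting probability at most $\alpha$. The additional term in Step 4 exceeds the left side of (13) with probability tending to one. This proves (a).

### D.2 Variables with a constant sum

We use systematic sampling. Let $Q$ be the quantile function of a bounded law, and let $U$ be uniform on $(0,1)$. Each of the variables $Q\{(U+j/r)\bmod1\}$, $j=1,\ldots,r$, has that law. By monotonicity and telescoping, their sum lies in an interval of length at most $\sup Q-\inf Q$.

The next lemma is close to results of Puccetti et al. (2013) and Mao et al. (2019). We give a direct proof.

**Lemma 2.** *Let $q\ge2$ be an integer. Let $\nu$ be a law on $[0,2]$ that dominates $1/q$ times Lebesgue measure on $[1,2)$. Then there are $14q$ random variables, each with law $\nu$, whose sum is constant.*

*Proof.* Write $\nu=q^{-1}\mathrm{Unif}[1,2)+(1-q^{-1})\nu'$. Draw $14(q-1)$ variables from $\nu'$ by systematic sampling. Their centered sum $Y$ satisfies $|Y|\le2$. In the rest of the proof, uniform means uniform on $[-1/2,1/2)$.

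Take a uniform $U_1$ independent of $Y$. Choose $U_2\in[-1/2,1/2)$ so that $Y'=Y+U_1+U_2$ is an integer. Then $U_2$ is uniform, $EY'=0$ and $|Y'|\le3$. The law of $-Y'$ is thus a mixture of the point mass at zero and centered two-point laws on $\{a,-a'\}$, with $a,a'\in\{1,2,3\}$.

For such a two-point law, take uniforms $U,U'$ with $U+U'\equiv a/(a+a')\pmod1$. The sum of $a+a'$ repetitions of this same pair is centered and takes values in $\{a,-a'\}$, so it has that law. Pad with pairs $(U,-U)$ and mix over the components. This gives twelve uniforms whose sum has the law of $-Y'$. Draw them conditionally on their sum being $-Y'$.

Shift all fourteen uniforms by $3/2$. The $14q$ variables now have a constant sum, and a uniformly random permutation gives each the law $\nu$. ∎

### D.3 Construction of $P^*$

Choose an integer $q\ge4B^2e^{B\tau}$. Choose $n_0$ so that every $n_0p_g$ is a multiple of $14q$, and let $n$ be a multiple of $n_0$. Put
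$$I_k=(2^{-k-1},2^{-k}],\qquad \eta_k=B2^{-k}.$$
Choose $k_0$ with $2^{-k_0}<\tau$ and $\sum_{k\ge k_0}\eta_k\le n^{-2}$. Let $\nu_g$ be the required failure time law in group $g$. Let $\nu_g^+$ be its conditional law on $(2^{-k_0},\infty]$.

A cluster has type $k\ge k_0$ with probability $\eta_k$, and is called *late* otherwise. In a late cluster, members of group $g$ have law $\nu_g^+$. In a cluster of type $k$, they have law
$$\nu_{gk}=\frac{\nu_g(\cdot\cap I_k)}{\eta_k}+\Big\{1-\frac{\nu_g(I_k)}{\eta_k}\Big\}\nu_g^+ .$$
Averaging over all types gives exactly $\nu_g$. It remains to couple the members.

Under $\nu_{gk}$, the variable $\xi=2^{-k}I(\tilde T\in I_k)/\tilde T$ lies in $[0,2]$. On $[1,2)$ it has density $\lambda S/(B\xi^2)\ge1/q$. In a cluster of type $k$, apply Lemma 2 in blocks of $14q$, so that the average of $\xi$ in each group equals its expectation. Then draw each $\tilde T$ conditionally on its $\xi$.

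In a late cluster, draw the bounded variables $\chi=\int d\tilde M/m$ by systematic sampling within each group. Then draw each $\tilde T$ conditionally on its $\chi$. Finally, add censoring times as in I1. This defines $P^*$.

### D.4 Variances under $P^*$

In a cluster of type $k$, the group average of $I(\tilde T\in I_k)/\tilde T$ is
$$\frac{\mu_g}{\eta_k}\int_{I_k}\frac{S(t\mid x_g)}{t}\,dF(t)=\mu_g\Xi_k+O(1),\qquad \Xi_k=\frac1{\eta_k}\int_{I_k}\frac{dF(t)}t ,$$
uniformly in $k$. Each $I_k$ lies wholly on one side of the cutoff $t_K$. Members with $\tilde T>2^{-k_0}$ have $\omega(\tilde T)\le2^{k_0}$, and $(1-G)\omega$ is bounded.

Let $\mathcal T$ denote the failure times of the cluster. It follows that
$$E(Z_{1g}\mid\mathcal T)=\mu_g\Xi+O(1),$$
where $\Xi$, equal to some $\Xi_k$ or to zero, is the same for all groups. The error is bounded uniformly in $K$ and in the type. Since $A_g=\mu_gA$ and $\sum a_g=0$,
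$$E(\zeta_1\mid\mathcal T)=O(1/\ell).\tag{15}$$

Given $\mathcal T$, the censoring times are independent. Moreover, $A\sim f(0)\ell/2$ and
$$E\operatorname{var}(Z_{1g}\mid\mathcal T)=\frac{\mu_g}{np_g}\int\omega^2G(1-G)S(\cdot\mid x_g)\,dF\sim\frac{\gamma(0)\mu_gA}{np_g}.$$
Together with (15) and $\sum a_g^2/(p_g\mu_g)=c^T\Sigma^{-1}c$, this gives
$$\operatorname{var}(\zeta_1)\sim\frac{\gamma(0)}{nA}\,c^T\Sigma^{-1}c\sim\frac{\sigma_c^2}{n\ell}.$$
The term $\ell^{-3/2}$ in $s_c^2$ is negligible, so (12) holds with $\varrho=1$. Part (b) follows from $\hat s_c/s_c\to1$, $\ell\sim\log N$ and the Cramér–Wold device.

If $b=0$ and the members share one failure time, then $E(Z_{1g}\mid\mathcal T)$ and $A_g$ do not depend on $g$. The left side of (15) is then zero, and the same calculation proves (d).

For (c), we have $v=Gm$. Applying (4) to $\phi_1$ gives
$$n\operatorname{var}(\phi_1)=\sigma_0^2+n\operatorname{var}\Big(\frac1n\sum_j\chi_j\Big).$$
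There is a constant $C_1$, independent of $n$, with $|\chi_j|\le C_1$. In late clusters the average of the $\chi_j$ lies in a fixed interval of length $2dC_1/n$. The other types have total probability at most $n^{-2}$. The last term is therefore at most $4(d^2+1)C_1^2/n$.

Under $P^*$ we have $\hat s_e=O_p(\ell^{-1/2})$. Both (13) and the additional term in Step 4 are thus $o_p(K^{-1/2})$. Part (c) follows from (14), with $\sigma_{0,n}^2=n\operatorname{var}(\phi_1)$. ∎

## References

Andersen, P. K. (1983). Comparing survival distributions via hazard ratio estimates. *Scandinavian Journal of Statistics*, 10, 77–85.

Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio parameters based on correlated failure time data. *Biometrika*, 82, 151–164.

Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. *Lifetime Data Analysis*, 8, 5–19.

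Lee, E. W., Wei, L. J. and Amato, D. A. (1992). Cox-type regression analysis for large numbers of small groups of correlated failure time observations. In *Survival Analysis: State of the Art*, 237–247. Kluwer.

Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. *Journal of Applied Probability*, 56, 918–936.

Niu, Y. and Peng, Y. (2015). A new estimating equation approach for marginal hazard ratio estimation. *Computational Statistics & Data Analysis*, 87, 46–56.

Portier, F., El Ghouch, A. and Van Keilegom, I. (2017). Efficiency and bootstrap in the promotion time cure model. *Bernoulli*, 23, 3437–3468.

Puccetti, G., Wang, B. and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance: Mathematics and Economics*, 53, 821–828.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika*, 87, 823–836.

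Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72, 20–22.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102, 1344–1360.

Wei, L. J., Lin, D. Y. and Weissfeld, L. (1989). Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. *Journal of the American Statistical Association*, 84, 1065–1073.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 43, 113–122.

Xiao, F., Peng, Y., Bandyopadhyay, D. and Niu, Y. (2025). Semiparametric marginal promotion time cure model for clustered survival data. arXiv:2505.09247.

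Yakovlev, A. Y. and Tsodikov, A. D. (1996). *Stochastic Models of Tumor Latency and Their Biostatistical Applications*. World Scientific.
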